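# A Short Proof of Mean-Square Stability for Learning-Based Distributionally Robust Model Predictive Control of Markovian Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the mean-square stability theorem of Schuurmans and Patrinos for learning-based distributionally robust model predictive control with finitely many modes and unknown transition probabilities. The theorem assumes a terminal decrease condition, a quadratic lower bound on the stage cost, an invariant set of feasible states on which the plant state is bounded, and ambiguity sets with summable failure probabilities. Our proof discards a trajectory at the first failure after a fixed time, which reduces stability to the convergence of a monotone sequence of real numbers. No upper bound on the value function is required, so the local boundedness hypothesis of the original theorem can be deleted. An example shows that, if the learner state space is not compact, the earlier argument through a bounded Lyapunov function does not cover all cases of the theorem.

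## I. Introduction

A controller that learns from a random sample will occasionally be misled by it. In distributionally robust (DR) model predictive control (MPC), this happens when the estimated ambiguity set misses the true distribution. At such a time the optimal cost may increase in expectation, and a stability proof has to account for this.

For Markovian switching systems, Schuurmans and Patrinos [1, Thm. IV.5] state that the usual stabilizing conditions of risk-averse MPC [3] still give mean-square stability, provided that the probabilities of these failures are summable. Their proof goes through a Lyapunov lemma [1, Lem. IV.4]. It splits the expected increments of the value function and the second moments of the state according to whether a failure occurs. It then controls the failure terms by a uniform bound on the value function and sums the resulting errors. The journal version [2] also proceeds through a Lyapunov lemma, and assumes a compact learner state space. We know of no other proof.

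In this note, we avoid estimating the effect of a failure on the value function. Trajectories with a failure after a late time $m$ are improbable, so they contribute little to the second moment of a bounded state and can be discarded. Whatever happened before time $m$ has finite cost, because only finitely many mode sequences are possible up to that time.

The ingredients are classical. The dynamic programming step is the standard one, used in [1] and [3]. Stopping a nonnegative process before its error terms become large is the device behind the almost-supermartingale theorem of Robbins and Siegmund [4]. Restricting to the event that all confidence sets so far were valid is common in adaptive control, for instance in [5]. No result from these works is needed in our proofs.

Our contributions are the following. (i) We prove [1, Thm. IV.5] in full, without its local boundedness hypothesis, using only monotonicity, conditional expectation and a union bound. (ii) Under the same conditions, but without boundedness of the state, the same inequality gives almost sure convergence. (iii) We exhibit an instance that satisfies all hypotheses of [1, Thm. IV.5] and admits no bounded Lyapunov function of the kind required by [1, Lem. IV.4].

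### A. Notation

We write $\Delta_M$ for the probability simplex in $\mathbb R^M$, $P_w$ for row $w$ of a matrix $P$, and $w_{[0,t]}$ for $(w_0,\dots,w_t)$. Superscripts on $\beta$ and $u$ denote components. The indicator of an event $E$ is $1_E$, and $[a]_+=\max\{a,0\}$. For an extended-real-valued function $V$, we set $\operatorname{dom}V=\{z\mid V(z)<\infty\}$. The infimum of the empty set is $\infty$.

## II. Problem statement

The setting is that of [1]. The plant is

$$
x_{t+1}=f(x_t,u_t,w_{t+1}),
$$

where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $(w_t)_{t\in\mathbb N}$ is an observed Markov chain on $W=\{1,\dots,M\}$ with unknown transition matrix $P$. The controller maintains a learner state $s_t\in\mathcal S\subseteq\mathbb R^{n_s}$ and a confidence vector $\beta_t\in\mathcal I=[0,1]^{n_\beta}$, updated by

$$
s_{t+1}=\mathcal L(s_t,w_t,w_{t+1}),\qquad \beta_{t+1}=C(\beta_t).
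$$

We collect these variables in $z_t=(x_t,s_t,\beta_t,w_t)\in\mathcal Z=\mathbb R^{n_x}\times\mathcal S\times\mathcal I\times W$ and write their joint dynamics as $z_{t+1}=\tilde f(z_t,u_t,w_{t+1})$. The initial state $z_0$ is deterministic.

To each $z=(x,s,\beta,w)$, the learner assigns a nonempty ambiguity set $\mathcal A(z)=\mathcal A_{\beta^0}(s,w)\subseteq\Delta_M$. Here $\beta^0$ is the confidence level associated with the cost. We need only the following parts of [1, Assumptions II.2 and II.4]. As in [1], they are understood to hold for the initialization $(s_0,\beta_0,w_0)$ under consideration.

**Assumption II.1 (Learning system).** For all $t\in\mathbb N$,

$$
\mathbb P[P_{w_t}\notin\mathcal A(z_t)]\le\beta_t^0,
$$

and $\sum_{t=0}^\infty\beta_t^0<\infty$.

We call the event $\{P_{w_t}\notin\mathcal A(z_t)\}$ a *failure* at time $t$. Failures at different times may be arbitrarily dependent.

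## III. Data-driven model predictive control

### A. Ambiguity and risk

For $\xi:W\to[0,\infty]$, define

$$
\rho_z[\xi]=\sup_{p\in\mathcal A(z)}\sum_{v\in W}p_v\,\xi(v).
$$

In line with the feasible sets of [1], this value is $\infty$ if some $\xi(v)$ is infinite. The stability proof is unchanged under the alternative convention $0\cdot\infty=0$. We use two immediate properties: $\rho_z$ is order preserving, and

$$
P_w\in\mathcal A(z)\quad\Longrightarrow\quad\rho_z[\xi]\ge\sum_{v\in W}P_{wv}\,\xi(v).\tag{1}
$$

### B. Risk-averse optimal control

Let $\ell(x,u,w)\in[0,\infty)$ be the stage cost. Let $\hat V_{\mathrm f}:\mathcal Z\to[0,\infty]$ be the terminal cost, equal to $\infty$ outside the terminal set. Let $\hat{\mathcal U}(z)$ be the set of admissible inputs. In [1] it is defined by DR risk constraints, but its form is irrelevant here. The Bellman operator is

$$
(\mathbf TV)(z)=\inf_{u\in\hat{\mathcal U}(z)}\Big\{\ell(x,u,w)+\rho_z\big[V(\tilde f(z,u,\cdot))\big]\Big\},
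$$

and the optimal cost for horizon $k$ is $\hat V_k=\mathbf T^k\hat V_{\mathrm f}$.

Fix $N\ge1$. As in [1], the MPC law $\hat\kappa_N(z)$ is a minimizer in $(\mathbf T\hat V_{N-1})(z)$ for $z\in\operatorname{dom}\hat V_N$, and its existence is part of the setting. The closed loop is

$$
z_{t+1}=F(z_t,w_{t+1}),\qquad F(z,v)=\tilde f(z,\hat\kappa_N(z),v).\tag{2}
$$

A set $\bar{\mathcal Z}$ is *robust positive invariant* (RPI) for (2) if $F(z,v)\in\bar{\mathcal Z}$ for all $z\in\bar{\mathcal Z}$ and $v\in W$. Following [1], *mean-square stability* means that $\mathbb E\|x_t\|^2\to0$.

## IV. Theoretical analysis

### A. Dynamic programming

We first record the standard decrease property of the optimal cost.

**Lemma IV.1 (Cost decrease).** *If $\mathbf T\hat V_{\mathrm f}\le\hat V_{\mathrm f}$, then for all $z\in\operatorname{dom}\hat V_N$,*

$$
\hat V_N(z)\ge\ell(x,\hat\kappa_N(z),w)+\rho_z\big[\hat V_N(F(z,\cdot))\big].\tag{3}
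$$

*Proof.* Since $\rho_z$ is order preserving, so is $\mathbf T$. Applying $\mathbf T^{N-1}$ to the hypothesis gives $\hat V_N\le\hat V_{N-1}$. By the definition of $\hat\kappa_N$, (3) holds with equality if $\hat V_{N-1}$ replaces $\hat V_N$ on the right-hand side. The claim follows. ∎

### B. Stability

**Theorem IV.2 (MPC stability).** *Suppose that Assumption II.1 holds. Let $\bar{\mathcal Z}\subseteq\operatorname{dom}\hat V_N$ be RPI for (2), with $\|x\|^2\le r<\infty$ on $\bar{\mathcal Z}$. Assume that*

*(i) $\mathbf T\hat V_{\mathrm f}\le\hat V_{\mathrm f}$;*

*(ii) for some $c>0$, $\ell(x,u,w)\ge c\|x\|^2$ for all $z\in\operatorname{dom}\hat V_N$ and $u\in\hat{\mathcal U}(z)$.*

*Then $\lim_{t\to\infty}\mathbb E\|x_t\|^2=0$ for every $z_0\in\bar{\mathcal Z}$.*

Taking $\bar{\mathcal Z}=\bar{\mathcal X}\times\mathcal S\times\mathcal I\times W$ with $\bar{\mathcal X}$ compact gives [1, Thm. IV.5], with its third condition (local boundedness of $\hat V_N$) removed.

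*Proof.* Put $V_t=\hat V_N(z_t)$ and $\ell_t=\ell(x_t,\hat\kappa_N(z_t),w_t)$. These are finite, since $z_t\in\bar{\mathcal Z}$. They are also functions of $w_{[0,t]}$, which takes finitely many values, so their expectations are finite.

Fix $m\in\mathbb N$, and define

$$
\tau=\inf\{t\ge m\mid P_{w_t}\notin\mathcal A(z_t)\},\qquad a_t=\mathbb E[V_t1_{\tau\ge t}].
$$

Let $t\ge m$. The event $\{\tau>t\}$ is determined by $w_{[0,t]}$. On this event, (3), (1) and the Markov property give $V_t\ge\ell_t+\mathbb E[V_{t+1}\mid w_{[0,t]}]$. As $V_t\ge0$,

$$
a_t\ \ge\ \mathbb E[V_t1_{\tau>t}]\ \ge\ \mathbb E[\ell_t1_{\tau>t}]+a_{t+1}.\tag{4}
$$

Thus $(a_t)_{t\ge m}$ is nonnegative and nonincreasing, so $a_t-a_{t+1}\to0$. Using (ii) and (4) on $\{\tau>t\}$, and the union bound on its complement, we obtain

$$
\mathbb E\|x_t\|^2\ \le\ \frac{a_t-a_{t+1}}{c}+r\sum_{k=m}^\infty\beta_k^0 .
$$

Let $t\to\infty$, and then $m\to\infty$. ∎

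This completes the proof of the main result. The rest of the section gives a by-product and a comparison with the earlier argument.

**Corollary IV.3 (Almost sure convergence).** *Assume the hypotheses of Theorem IV.2, except for the bound on $\|x\|^2$. Then, for every $z_0\in\bar{\mathcal Z}$, almost surely $\sum_t\ell_t<\infty$ and $x_t\to0$.*

*Proof.* The bound on $\|x\|^2$ was not used to derive (4). Summing (4) gives

$$
\mathbb E\Big[1_{\tau=\infty}\sum_{t\ge m}\ell_t\Big]\le a_m<\infty.
$$

Hence $\mathbb P[\sum_t\ell_t=\infty]\le\mathbb P[\tau<\infty]\le\sum_{k\ge m}\beta_k^0$ for every $m$, so this probability is zero. Condition (ii) then gives $x_t\to0$ almost surely. ∎

### C. Comparison with bounded Lyapunov functions

**Remark IV.4 (Bounded case).** The lemma used in [1] requires a function $V$ with $0\le V\le\bar V<\infty$ and

$$
V(z)\ge c\|x\|^2+\rho_z[V(F(z,\cdot))]\tag{5}
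$$

on an RPI set containing $z_0$. Its argument can be condensed as follows. Since (5) implies $c\|x_t\|^2\le V(z_t)$, we have, with or without a failure at time $t$,

$$
c\|x_t\|^2+\mathbb E[V(z_{t+1})\mid w_{[0,t]}]\le V(z_t)+\bar V\,1_{P_{w_t}\notin\mathcal A(z_t)}.
$$

Taking expectations and summing gives, under Assumption II.1,

$$
c\sum_{t=0}^\infty\mathbb E\|x_t\|^2\le V(z_0)+\bar V\sum_{t=0}^\infty\beta_t^0<\infty.\tag{6}
$$

The theorem in [1], however, assumes only that $\hat V_N$ is *locally* bounded on $\bar{\mathcal X}\times\mathcal S\times\mathcal I\times W$. This gives a uniform bound if $\mathcal S$ is compact, as in [2]. It need not do so otherwise, and the transition counts in [1, Ex. II.5] range over an unbounded set. The next result shows that choosing another Lyapunov function cannot close this gap in general.

**Proposition IV.5.** *There is an instance with $\mathcal S=\mathbb Z$ that satisfies all hypotheses of [1, Thm. IV.5], including local boundedness of $\hat V_N$, and for which $\sum_t\mathbb E\|x_t\|^2=\infty$. By (6), it admits no bounded nonnegative function satisfying (5) on an RPI set containing $z_0$.*

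*Proof.* See the Appendix. ∎

## V. Conclusions

We proved the stability theorem of [1] by following the value function from a fixed time until the next failure of the ambiguity sets. Its expectation over the surviving trajectories is monotone, and the discarded trajectories have small probability. Given summable failure probabilities, the terminal and stage cost conditions, and a feasible invariant set with bounded plant state, mean-square stability therefore needs neither an upper bound on the value function nor compactness of the learner state space.

## Appendix

*Proof of Proposition IV.5.* The instance is deliberately artificial and is modeled on the St. Petersburg game.

**Plant.** Let $W=\{1,2\}$, $P_{wv}=1/2$, $x\in\mathbb R$, $u\in\mathbb R^2$ and $f(x,u,v)=u^v$. Impose the constraint $\min\{u^1-1,\,1-x\}\le0$. It does not involve the next mode, so its DR counterpart is the same constraint: $u^1\le1$ or $x\ge1$.

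**Learner.** Let $s_0=-1$, and let all entries of $\beta_t$ equal $2^{-t}$. Define

$$
\mathcal L(s,w,v)=\begin{cases}2s,&s<0,\ v=1,\\ -s,&s<0,\ v=2,\\ [s-1]_+,&s\ge0,\end{cases}
\qquad
\mathcal A(z)=\begin{cases}\{(1,0)\},&s<0,\\ \Delta_2,&s\ge0.\end{cases}
$$

A failure occurs at time $t$ exactly when $w_1=\dots=w_t=1$. This has probability $2^{-t}$, so the assumptions on the learner hold.

**Costs.** Take $N=2$ and $\ell=x^2$. Let $\hat V_{\mathrm f}(z)=|x|^3$ on the terminal set $\{x=[s]_+\}$. For horizon one, the terminal constraint forces $u^v=[\mathcal L(s,w,v)]_+$, and therefore

$$
\hat V_1(z)=\begin{cases}x^2+[s-1]_+^3,&s\le2\ \text{or}\ x\ge1,\\ \infty,&\text{otherwise.}\end{cases}
$$

On the terminal set, both $\hat V_1$ and $\hat V_{\mathrm f}$ vanish if $s\le0$. If $s\ge1$, then $\hat V_1=s^2+(s-1)^3\le s^3=\hat V_{\mathrm f}$. Hence $\mathbf T\hat V_{\mathrm f}\le\hat V_{\mathrm f}$.

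**Closed loop.** For horizon two, the input $u^v=1_{\mathcal L(s,w,v)\ge3}$ is always admissible. It minimizes $\hat V_1(\tilde f(z,u,v))$ for each $v$ separately, so it is optimal, and we take it as $\hat\kappa_2$. The optimal cost

$$
\hat V_2(z)=x^2+1_{s\ge4}+[s-2]_+^3
$$

is finite and locally bounded, and $[0,1]\times\mathbb Z\times\mathcal I\times W$ is RPI. Thus all hypotheses of [1, Thm. IV.5] hold, with $c=1$.

Take $x_0=0$, so that $x_t=1_{s_t\ge3}$ for all $t$. With probability $2^{-n}$, the first positive time at which mode 2 appears is $n$. In that case $s_n=2^{n-1}$, after which $s_t$ counts down to zero. Consequently,

$$
\sum_{t=0}^\infty\mathbb E[x_t^2]=\sum_{n=1}^\infty2^{-n}\,[2^{n-1}-2]_+=\infty.\qquad∎
$$
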